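# A SHORT CONVERGENCE PROOF FOR EXACT PLACEMENT OF STATIONARY MONITORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romich, Lan, and Smith gave an algorithm that places monitors in a rectangle so as to minimize an adversary's best probability of crossing a layered grid undetected. In their model, detections are independent, and the probability of evading a monitor rises linearly with distance from a value $\delta\in(0,1)$ until it reaches 1. Their main theorem bounds the number of mixed-integer linear programs that the algorithm solves to reach a prescribed absolute gap. We give a short, self-contained proof of this theorem for the same model and algorithm, using Rolle's theorem and Bernoulli's inequality. The proof also replaces the factor $1/\delta$ in their bound by $\ln(1/\delta)$.

**Keywords:** network interdiction, piecewise-linear relaxation, iteration complexity

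## 1. Introduction

A defender who installs sensors around a port must expect an intruder to observe them and take the least exposed route. When the sensors may stand anywhere in a region, choosing their positions is a nonconvex problem. One can approach it through increasingly accurate mixed-integer relaxations, but each relaxation is expensive, so it matters how many are needed.

Romich, Lan, and Smith [7] formulate this problem as a continuous relative of shortest path interdiction [4]. Their algorithm, ExactAlg, replaces the logarithm of each evasion probability by a piecewise-linear interpolant and adds breakpoints where the current solution reveals a large error. Consider a monitor set $S$, a grid with $n_c$ columns and $n_r$ rows, and a minimum evasion probability $\delta$ per monitor and arc. Their main result [7, Theorem 3.4] states that the gap falls below $\epsilon$ within

$$\frac{|S|^2n_r^2(n_c-1)^2(1-\delta)}{\epsilon\,\delta}\tag{1.1}$$

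iterations. (Our numbering and comparisons refer to the preprint [7]. We have not consulted the journal version [8].)

Refining chords of concave functions is a classical technique, found in the work of Falk and Soland [2]. Sinha et al. [10] analyze a method that inserts each new solution into an inner approximation, and Schmidt et al. [9] prove finite termination of a refinement method for Lipschitz nonlinearities. Counting iterations by showing that trial points stay apart is also an established idea. It is the plan of the proof in [7], and Lan [6, Proposition 1], crediting a construction of Ruszczyński, applies it to Kelley's cutting plane method [5]. We keep this plan.

Our contribution is a short proof that the breakpoints stay apart, which is the step that takes most of the work in [7]. If the interpolation error is measured as a probability, a one-line identity gives the total change of its derivative across a segment. This handles both ends of the segment at once, and it yields (1.1) with $\ln(1/\delta)$ in place of $1/\delta$. The underlying scalar estimate is a reverse Young inequality of a known kind [1, 3], which we prove directly.

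Section 2 states the model and its relaxation. Section 3 presents the algorithm, proves the iteration bound, and compares the proof with the original. We conclude in § 4.

## 2. Continuous-Space Model

The material in this section is from [7], with lighter notation.

**2.1. Preliminaries.** An evenly spaced grid with $n_c\ge2$ columns and $n_r\ge2$ rows covers $[0,L]\times[0,H]$. An arc joins each node of a column to each node of the next, giving $n_r^2(n_c-1)$ arcs. A *path* leads from the first column to the last and has $n_c-1$ arcs. Arc $a$ has midpoint $\mathbf c_a$ and an arc factor $v_a\in(0,1]$.

Let $S$ be a finite nonempty set of monitors, and let $X=([0,L]\times[0,H])^S$ be the set of placements. For a monitor-arc pair $(s,a)$, write $d_{sa}(\mathbf x)=\|\mathbf x_s-\mathbf c_a\|_1$. Given a detection radius $R>0$ and $\delta\in(0,1)$, define

$$p(d)=\min\Big\{\delta+\frac{1-\delta}{R}\,d,\ 1\Big\},\qquad \psi(d)=\ln p(d).$$

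Both functions are concave and nondecreasing on $[0,\infty)$. The placement problem [7, (2.5)] is

$$z^*=\min_{\mathbf x\in X}\max_{P}\,G(\mathbf x,P),\qquad G(\mathbf x,P)=\sum_{(s,a)\in S\times P}\big(\psi(d_{sa}(\mathbf x))+\ln v_a\big),\tag{2.1}$$

where $P$ ranges over paths. This counts each arc factor once per monitor. To count it once per arc, as in [7, (2.1)], replace $v_a$ by $v_a^{1/|S|}$.

**2.2. Lower-Bound Formulation.** Each pair $(s,a)$ has a finite set of nonnegative *breakpoints* that includes $0$, $R$, and $L+H$. Let $B_{sa}$ be the set of *segments* $b=[\alpha_b,\beta_b]$ between consecutive breakpoints. The *chord* $\ell_b$ is the affine function on $\mathbb R$ that agrees with $\psi$ at $\alpha_b$ and $\beta_b$. It is nondecreasing. Let $M_b$ be the larger of the values of $\ell_b-\psi$ at $0$ and $L+H$.

Write the unit flow equations as $\mathbf A\mathbf f=(1,0,\dots,0)^T$. The first row sends one unit out of the first column, and the other rows conserve flow at the nodes of the interior columns. The relaxation is

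$$\min\quad u_1\tag{2.2a}$$

$$\text{s.t.}\quad(\mathbf A^T\mathbf u)_a\ge\sum_{s\in S}\rho_{sa}\qquad\forall a\tag{2.2b}$$

$$\rho_{sa}\ge\ell_b(D_{sa})+\ln v_a-M_b(1-w_{sa,b})\qquad\forall s,a,\ b\in B_{sa}\tag{2.2c}$$

$$d_{sa}(\mathbf x)\le D_{sa}\le\sum_{b\in B_{sa}}\beta_b\,w_{sa,b}\qquad\forall s,a\tag{2.2d}$$

$$\sum_{b\in B_{sa}}w_{sa,b}=1\quad\forall s,a,\qquad \mathbf w\text{ binary},\qquad\mathbf x\in X.\tag{2.2e}$$

This is the mixed-integer linear program [7, (2.23)], with $D_{sa}$ denoting its linearized distance. That program also orders the monitors by one coordinate to remove symmetry. Everything below holds with or without those constraints.

Given a feasible solution, call the segment $b$ with $w_{sa,b}=1$ the *selected* segment of $(s,a)$, and put $\tau_{sa}=\ell_b(D_{sa})+\ln v_a$. Along any path $P$, the left-hand sides of (2.2b) sum to $u_1$. Hence (2.2c) gives

$$u_1\ge\sum_{(s,a)\in S\times P}\tau_{sa}.\tag{2.3}$$

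For completeness, we check that (2.2) has an optimal solution, with value at most $z^*$. Take $\mathbf x$ optimal for (2.1), relabeling the monitors if necessary. Set $D_{sa}=d_{sa}(\mathbf x)$, select a segment containing this distance, and set $\rho_{sa}=\psi(D_{sa})+\ln v_a$. Each function $\ell_b-\psi$ is convex, so it is at most $0$ on $b$ and at most $M_b$ on $[0,L+H]$. Thus (2.2c) holds. Linear programming duality for the longest path problem supplies $\mathbf u$ satisfying (2.2b) with $u_1=z^*$. Finally, (2.3) bounds the objective below on a finite union of polyhedra, so the minimum is attained.

## 3. Convergence of the Exact Algorithm

We state the algorithm and prove its iteration bound in § 3.1, and then compare the two proofs in § 3.2.

**3.1. Algorithm and Iteration Bound.** Fix a tolerance $\epsilon>0$, and let

$$m=|S|\,n_r^2(n_c-1),\qquad n=|S|(n_c-1),\qquad \eta=\epsilon/n.$$

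There are $m$ monitor-arc pairs in all, and $n$ along any one path. The algorithm of [7] reads as follows.

**ExactAlg**

0. Set $\mathrm{UB}=0$, and take any $\bar{\mathbf x}\in X$ as the incumbent.
1. Find an optimal solution of (2.2). Let $\hat{\mathbf x}$ be its placement and $\mathrm{LB}$ its value, and write $\hat d_{sa}=d_{sa}(\hat{\mathbf x})$.
2. Find a path $P$ maximizing $G(\hat{\mathbf x},P)$.
3. If $G(\hat{\mathbf x},P)<\mathrm{UB}$, replace $\mathrm{UB}$ by this value and $\bar{\mathbf x}$ by $\hat{\mathbf x}$.
4. If $e^{\mathrm{UB}}-e^{\mathrm{LB}}<\epsilon$, stop and return $\bar{\mathbf x}$.
5. *Refine* every pair $(s,a)\in S\times P$ that satisfies
$$v_a\,p(\hat d_{sa})-e^{\tau_{sa}}\ge\eta\tag{3.1}$$
by adding $\hat d_{sa}$ to its breakpoints. Go to Step 1.

One lemma is needed. It says that a large error can occur only well inside a segment. Put

$$K=\frac{1-\delta}{R}\,\ln\frac1\delta .$$

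**Lemma 3.1.** *Let $[\alpha,\beta]$ be a segment with chord $\ell$, and suppose that $p(d)-e^{\ell(d)}\ge\eta$ for some $d\ge0$. Then $[\alpha,\beta]\subseteq[0,R]$ and $\min\{d-\alpha,\ \beta-d\}\ge\eta/K$.*

*Proof.* The function $E=p-e^{\ell}$ is concave on $[0,\infty)$ and vanishes at $\alpha$ and $\beta$, so $E(d)>0$ forces $\alpha<d<\beta$. If $\alpha\ge R$, then $E$ would vanish on the whole segment. Since $R$ is a breakpoint, it follows that $\beta\le R$.

On $[\alpha,\beta]$, the derivative $E'=(1-\delta)/R-\ell'e^{\ell}$ is decreasing, and its total decrease is

$$E'(\alpha)-E'(\beta)=\big(\psi(\beta)-\psi(\alpha)\big)\,\frac{p(\beta)-p(\alpha)}{\beta-\alpha}\le\ln\frac1\delta\cdot\frac{1-\delta}{R}=K.\tag{3.2}$$

By Rolle's theorem $E'$ has a zero in the segment, so $|E'|\le K$ throughout it. Therefore $\eta\le E(d)\le K\min\{d-\alpha,\ \beta-d\}$. ∎

**Theorem 3.2.** *For the model of § 2 and any $\epsilon>0$, ExactAlg stops with $e^{\mathrm{UB}}-e^{\mathrm{LB}}<\epsilon$ within $\max\{1,N\}$ iterations, where*

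$$N=\frac{|S|^2n_r^2(n_c-1)^2(1-\delta)}{\epsilon}\,\ln\frac1\delta.\tag{3.3}$$

*This holds for any initial breakpoints as in § 2.2 and any choice of optimal solutions in Steps 1 and 2.*

*Proof.* We first show that an iteration that does not stop refines some pair. For $(s,a)\in S\times P$, let $U_{sa}=v_a\,p(\hat d_{sa})\in(0,1]$, and let $U=e^{G(\hat{\mathbf x},P)}$ be the product of these $n$ numbers. By Steps 3 and 4,

$$U_{sa}\ge U\ge e^{\mathrm{UB}}>\epsilon\ge\eta.$$

If no pair satisfies (3.1), then $e^{\tau_{sa}}>U_{sa}-\eta\ge U_{sa}(1-\eta/U)>0$ for all $n$ pairs. Multiplying, and using (2.3) and Bernoulli's inequality, we obtain

$$e^{\mathrm{LB}}>U(1-\eta/U)^n\ge U-n\eta\ge e^{\mathrm{UB}}-\epsilon.\tag{3.4}$$

The algorithm would then have stopped in Step 4, a contradiction.

Next, suppose that $(s,a)$ is refined, and let $\ell$ be the chord of its selected segment. Since $\ell$ is nondecreasing and $\hat d_{sa}\le D_{sa}$, condition (3.1) gives

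$$p(\hat d_{sa})-e^{\ell(\hat d_{sa})}\ge p(\hat d_{sa})-e^{\ell(D_{sa})}\ge\eta/v_a\ge\eta.$$

By Lemma 3.1, the refinement splits this segment into two subintervals of $[0,R]$, each of length at least $\eta/K$. After $r\ge1$ refinements, a pair has at least $r+1$ segments that were produced by splitting. Their interiors are disjoint, so $r+1\le RK/\eta$.

Finally, suppose that the algorithm begins iteration $T\ge2$, and let $r_{sa}$ count the refinements of $(s,a)$ so far. Then $\sum r_{sa}\ge T-1\ge1$, and hence

$$T\le1+\sum_{(s,a)}r_{sa}\le\sum_{(s,a):\,r_{sa}\ge1}(r_{sa}+1)\le\frac{mRK}{\eta}=N.\qquad∎$$

Because $\ln(1/\delta)<1/\delta$, Theorem 3.2 implies [7, Theorem 3.4]. The maximum with 1 only records that the first relaxation is always solved, and (1.1) must be read in the same way when it is less than 1. Moreover, § 2.2 and Steps 0–3 give

$$\mathrm{LB}\le z^*\le\max_P G(\bar{\mathbf x},P)\le\mathrm{UB}.$$

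Thus the returned placement has a worst-case evasion probability less than $e^{z^*}+\epsilon$.

**3.2. Comparison with the Original Proof.** The proof in [7] obtains a pair to refine from a lemma on differences of products [7, Lemma 3.1], established by repeated substitution. Here (3.4) does that job.

The main saving is in separating the breakpoints. The original argument converts the error to the logarithmic scale, using an extremal lemma for increments of concave functions [7, Lemma 3.2 and (3.15)–(3.16)]. It then converts back to bound the interval on one side of a breakpoint [7, (3.17)–(3.19)]. The other side requires a separate argument by contradiction [7, (3.20)–(3.25)]. Our Lemma 3.1 replaces all of these steps, and it concerns a single segment without reference to how that segment arose.

The factor $1/\delta$ in (1.1) enters when the estimate is converted back from logarithms. A standard Lipschitz argument applied to $\psi$ would incur it too, since the slope of $\psi$ at zero is $(1-\delta)/(\delta R)$. By contrast, (3.2) involves only the increment of $\psi$, which is at most $\ln(1/\delta)$. For $\delta=0.01$, one of the values tested in [7], the bound (3.3) is smaller than (1.1) by a factor of more than 21.

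To relate Lemma 3.1 to known inequalities, put $y=p(\alpha)$, $z=p(\beta)$, and $\lambda=(d-\alpha)/(\beta-\alpha)$. The last estimate in its proof becomes

$$(1-\lambda)y+\lambda z-y^{1-\lambda}z^{\lambda}\le\min\{\lambda,1-\lambda\}\,(z-y)\ln(1/\delta).$$

Dragomir [1] gives the sharper right-hand side $\lambda(1-\lambda)(z-y)\ln(z/y)$. We do not use his result, and we claim no novelty for the scalar inequality.

## 4. Conclusion

The convergence theorem for ExactAlg follows from two facts: each unsuccessful iteration splits a segment, and neither of the resulting pieces can be short. Proving the second fact directly for probabilities shortens the argument and makes the dependence on $1/\delta$ logarithmic.

The bound counts mixed-integer programs and does not limit the time needed to solve them. We have not addressed the separate discretization estimates in [7, §§ 4–5], nor shown that (3.3) is tight. Whether actual runs of ExactAlg can require on the order of $1/\epsilon$ iterations is a natural question for further study.
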